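\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\tZ}{\tilde Z}

\title{A Short Proof of Consistency for the\\ Probit and One-Hot Methods on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probit and one-hot methods classify the nodes of a weighted graph from a few
noisy labels. A theorem of Hoffmann, Hosseini, Ren and Stuart states that both
methods recover the true labels as the graph separates into clusters and the noise
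vanishes. We give one short proof covering both methods. It uses no eigenvalue or
eigenvector perturbation estimates and does not solve the Euler--Lagrange equations.
The resolvent identity shows that the prior covariance tends to a projection, and
monotonicity of the gradient of a convex function shows that no labelled cluster
can be overruled by the others. The argument is uniform in the noise level and
applies to log-concave noise without smoothness assumptions.
\end{abstract}

\section{Introduction}

In graph-based semi-supervised learning (SSL) one observes noisy labels at some nodes
of a similarity graph and must classify all of its nodes. A natural test of a method
is whether it succeeds when the graph consists of weakly linked clusters, each lying
in one class, and the noise is small. Hoffmann, Hosseini, Ren and Stuart \cite{HHRS}
showed that the probit and one-hot methods pass this test if the prior is scaled
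correctly. The aim of this article is to give a simpler proof of their theorem.

\subsection{Background And Literature Review}

The propagation of labels with a graph Laplacian was popularized by Zhu, Ghahramani
and Lafferty \cite{ZGL}. The probit method on graphs is formulated in \cite{BLSZ},
and its large data and zero noise limits are studied in \cite{DSST}. The model of
clustered data as a perturbation of a disconnected graph comes from the analysis of
spectral clustering by Ng, Jordan and Weiss \cite{NJW}.

The closest work to ours is \cite{HHRS}, from which we take the setting and the
statement, and which contains the only earlier proof known to us. That proof expands
the perturbed Laplacian in a power series, estimates its low eigenvalues, its
eigenvectors and its spectral gap, and deduces approximations to the columns of the
covariance. It then reduces the Euler--Lagrange equations to the labelled nodes and
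analyzes them to leading order, once for each method. The later paper \cite{BHLMS}
builds on the same spectral estimates to prove posterior consistency for Gaussian
regression, which is a different model.

The tools used below are all known. The vector of relative margins is due to Rosset,
Zhu and Hastie \cite{RZH}, and Wang and Scott \cite{WS} use it to write binary and
multi-class losses in a common form. The expansion of the minimizer in columns of the
covariance is the representer theorem \cite{KW}, which is also used in \cite{HHRS}.
Resolvent arguments are classical \cite{Kato}, and Koke \cite{Koke} applies them to
graphs with tightly connected clusters. That nearly orthogonal data points receive
comparable weights is a theme in the study of benign overfitting, both for gradient
descent \cite{CL} and for margin maximization \cite{FVBS}. Normalizing multipliers
before taking a limit is a standard device in optimization \cite{McShane}. Our
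contribution is the way these are combined in Proposition~\ref{prop:key}.

\subsection{Problem Setup And Preliminaries}

Let $Z=\{1,\dots,N\}$ be the nodes and let $Z'\subseteq Z$ be the non-empty set of
labelled nodes. A latent function $u=(u_j)_{j\in Z}$ takes values in $\R^r$, and a map
$S$ turns each value into one of $M$ classes. There are two cases.
\begin{itemize}
\item \emph{Probit}: $r=1$, $M=2$, the classes are $\pm1$, and $S(v)$ is the sign of
$v$, with $S(0)=+1$.
\item \emph{One-hot}: $r=M\ge2$, the classes are $1,\dots,M$, and $S(v)$ is the first
index at which $v$ attains its largest coordinate.
\end{itemize}
A fixed ground truth $u^\dagger$ determines the true labels $l(j)=S(u_j^\dagger)$. The
observations are
\[
  y(j)=S(u^\dagger_j+\gamma\eta_j),\qquad j\in Z',
\]
where $\gamma>0$ is the noise level. All coordinates of all the $\eta_j$ are
independent, with a common log-concave density $\psi$ of mean zero. For probit $\psi$
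is also even. We write $\eta$ for a generic copy of $\eta_j$ and set
$\rho_\gamma(v;m)=\PP\bigl(S(v+\gamma\eta)=m\bigr)$.

\begin{problem}[SSL as optimization]\label{prob}
Given $y$ and a symmetric positive definite matrix $C\in\R^{N\times N}$, find the
minimizer $u^*$ of
\[
  \mathsf J(u)=\frac12\sum_{i,j\in Z}(C^{-1})_{ij}\langle u_i,u_j\rangle
  -\sum_{j\in Z'}\log\rho_\gamma\bigl(u_j;y(j)\bigr),
\]
and assign the class $S(u_i^*)$ to node $i$.
\end{problem}

\subsection{Main Contributions}

We reprove the main theorem of \cite[Sec.~1.3]{HHRS}, stated here informally.

\begin{theorem}[Hoffmann, Hosseini, Ren and Stuart]\label{thm:informal}
Let $L_\eps$ be the Laplacian of an $\mathcal O(\eps)$ perturbation of a graph whose
connected components are the clusters. Let $\alpha>0$ and take
$C=\tau^{2\alpha}(L_\eps+\tau^2I)^{-\alpha}$. Suppose that $l$ is constant on each
cluster, that each cluster meets $Z'$, and that $u^\dagger$ avoids the decision
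boundaries of $S$ on $Z'$. If $\eps,\tau,\gamma\to0$ with $\eps=o(\tau^2)$, then for
both methods $S(u_i^*)\to l(i)$ almost surely at every node $i$.
\end{theorem}

The formal versions in \cite[Secs.~2.6 and 3.5]{HHRS} say more. They allow unlabelled
clusters, and they bound the probability of success for every $\gamma>0$ once $\tau$
is below a threshold that does not depend on $\gamma$. We prove the result in this
form in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. The explicit one-hot
probability bound needs a correction, given in Remark~\ref{rem:bound}. The additional
statements in \cite{HHRS} about a single label follow from
Proposition~\ref{prop:single}.

Uniformity in $\gamma$ is the delicate point. The minimizer is a combination of
columns of $C$, with one coefficient for each labelled node, and $C$ is nearly block
diagonal. The coefficients depend on $\gamma$, so a cluster with very small
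coefficients could in principle be overruled by one with very large coefficients. The
leading order computation in \cite{HHRS} does not compare their sizes. We use the fact
that all the coefficients are negative subgradients of \emph{the same} convex
function. This gives an inequality between any two of them which is invariant under
scaling and does not involve $\gamma$, and which therefore survives passage to the
limit.

\subsection{Outline}

Section~\ref{sec:methods} puts the two methods in a common form and proves three
lemmas, on the likelihood, the minimizer and the covariance.
Section~\ref{sec:consistency} proves consistency, and section~\ref{sec:conc}
concludes. Beyond elementary analysis we use only Pr\'ekopa's theorem and the sum and
chain rules for subgradients, which are stated where they are needed. No result of
\cite{HHRS} is assumed.

\subsection{Notation}

The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the
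Euclidean norm or its operator norm. Inequalities between vectors hold in every
coordinate; thus $z>0$ means that all coordinates of $z$ are positive. We write
$\mathbf 1$ for a vector of ones, $[t]_+$ for $\max\{t,0\}$, and $\Psi$ for the
distribution function of $\psi$.

\section{Binary And Multi-Class Classification: A Common Form}\label{sec:methods}

We introduce margins in subsection~\ref{ssec:setup} and express the likelihood through
them in subsection~\ref{ssec:lik}. The remaining subsections treat the graph, the
minimizer and the limit of the covariance.

\subsection{Set-Up}\label{ssec:setup}

For each class $m$ define a linear map $B_m:\R^r\to\R^{M-1}$ by
\[
  B_mv=mv\quad\text{(probit)},\qquad
  B_mv=(v_m-v_k)_{k\ne m}\quad\text{(one-hot)}.
\]
The coordinates of $B_mv$ are the \emph{margins} of $v$ in favour of $m$. By the
definition of $S$,
\begin{equation}\label{eq:margin}
  B_mv>0\ \Longrightarrow\ S(v)=m\ \Longrightarrow\ B_mv\ge0 .
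\end{equation}
The matrix $Q=B_mB_m^T$ equals $1$ for probit and $I+\mathbf 1\mathbf 1^T$ for
one-hot. All its entries are positive, so
\begin{equation}\label{eq:Q}
  Qa>0\qquad\text{whenever } a\ge0 \text{ and } a\ne0 .
\end{equation}

\subsection{The Likelihood}\label{ssec:lik}

Call $\phi:\R^{M-1}\to[0,\infty]$ a \emph{loss} if it is convex, lower semicontinuous,
non-increasing in each coordinate, finite near $0$, and not minimized at $0$.

We recall Pr\'ekopa's theorem \cite[Thm.~6]{Prekopa}: if $f(z,t)$ is a log-concave
function on a product of Euclidean spaces, then $z\mapsto\int f(z,t)\,dt$ is
log-concave.

\begin{lemma}\label{lem:loss}
For either method and each $\gamma>0$ there is a loss $\phi$ such that
$-\log\rho_\gamma(v;m)=\phi(B_mv)$ for all $v$ and all classes $m$.
\end{lemma}

\begin{proof}
Let
\[
  F(z)=\PP(z+\gamma B_m\eta\ge0)
  =\int_{\R^r}1_{\{z+\gamma B_mt\ge0\}}\prod_{k=1}^r\psi(t_k)\,dt .
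\]
This does not depend on $m$, because $\psi$ is even (probit) or because the
coordinates of $\eta$ are exchangeable (one-hot). Each coordinate of $B_m\eta$ has a
density. Hence $F$ is continuous, and \eqref{eq:margin} gives
$\rho_\gamma(v;m)=F(B_mv)$. Summing over $m$ at $v=0$ yields $F(0)=1/M$, whereas
$\sup F=1$. Finally, $F$ is non-decreasing in each coordinate, and it is log-concave
by Pr\'ekopa's theorem. So $\phi=-\log F$ is a loss.
\end{proof}

Both versions of Problem~\ref{prob} therefore ask for the minimizer of a functional
\begin{equation}\label{eq:J}
  \mathsf J(u)=\frac12\sum_{i,j\in Z}(C^{-1})_{ij}\langle u_i,u_j\rangle
  +\sum_{j\in Z'}\phi\bigl(B_{y(j)}u_j\bigr).
\end{equation}

\subsection{Quadratic Regularization Via Graph Laplacians}

\begin{assumption}\label{as:graph}
The weight matrices $W_\eps\in\R^{N\times N}$, $0\le\eps\le\eps_0$, are symmetric, have
non-negative off-diagonal entries and positive row sums, and satisfy
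$\|W_\eps-W_0\|=\mathcal O(\eps)$.
\end{assumption}

For small $\eps_0$ this follows from the hypotheses of \cite[Sec.~2.5]{HHRS}, which
require in addition that $W_\eps$ be a power series in $\eps$. Let $G_\eps$ be the
graph with weights $W_\eps$. The \emph{clusters} $\tZ_1,\dots,\tZ_K$ are the connected
components of $G_0$, and we write $i\sim j$ when $i$ and $j$ lie in the same cluster.
Fix $p\in\R$ and $\alpha>0$. With $D_\eps=\operatorname{diag}(W_\eps\mathbf 1)$ and
$\tau>0$, set
\[
  L_\eps=D_\eps^{-p}(D_\eps-W_\eps)D_\eps^{-p},\qquad
  C_{\tau,\eps}=\tau^{2\alpha}(L_\eps+\tau^2I)^{-\alpha}.
\]
The identity
\[
  \langle x,L_\eps x\rangle=\frac12\sum_{i\ne j}(W_\eps)_{ij}
  \bigl((D_\eps^{-p}x)_i-(D_\eps^{-p}x)_j\bigr)^2
\]
shows that $L_\eps$ is positive semi-definite, so $C_{\tau,\eps}$ is positive
definite. It also shows that $\ker L_0$ is spanned by the vectors
$\chi_k=D_0^p1_{\tZ_k}$, which have disjoint supports. The orthogonal projection onto
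$\ker L_0$ is thus $P=\sum_k\chi_k\chi_k^T/\|\chi_k\|^2$. We need only its sign
pattern:
\begin{equation}\label{eq:P}
  P_{ij}>0\ \text{ if } i\sim j,\qquad P_{ij}=0\ \text{ otherwise}.
\end{equation}

\subsection{Properties Of The Minimizer}

We use the following rule \cite[Thms.~23.8 and 23.9]{Rock}. If finitely many convex
functions $f_k$, with values in $(-\infty,\infty]$, are finite near $0$, and the $A_k$
are linear maps, then
$\partial\bigl(\sum_kf_k\circ A_k\bigr)(u)=\sum_kA_k^T\partial f_k(A_ku)$. For smooth
losses, such as those given by Gaussian or logistic noise, this is ordinary
differentiation.

\begin{lemma}\label{lem:min}
Let $C$ be symmetric positive definite and let $\phi$ be a loss. Then \eqref{eq:J} has
a unique minimizer $u^*$. Put $z_j=B_{y(j)}u^*_j$ for $j\in Z'$. There are vectors
$a_j\ge0$ in $\R^{M-1}$, $j\in Z'$, not all zero, such that
\begin{align}
  &u_i^*=\sum_{j\in Z'}C_{ij}B_{y(j)}^Ta_j, && i\in Z,\label{eq:rep}\\
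  &\langle a_j-a_k,\,z_j-z_k\rangle\le0, && j,k\in Z'.\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
The functional is lower semicontinuous, coercive, finite at $0$ and strictly convex
where finite, so it has a unique minimizer. Multiplying the condition
$0\in\partial\mathsf J(u^*)$ by $C$ gives \eqref{eq:rep} with
$-a_j\in\partial\phi(z_j)$. This means that $\phi(z_j)$ is finite and
\begin{equation}\label{eq:sub}
  \phi(z)\ge\phi(z_j)-\langle a_j,z-z_j\rangle\qquad\text{for all } z .
\end{equation}
Taking $z-z_j$ to be a standard basis vector shows that $a_j\ge0$, since $\phi$ is
non-increasing. Taking $z=z_k$, and adding the inequality with $j$ and $k$ exchanged,
gives \eqref{eq:mono}. If all the $a_j$ were zero, then $u^*=0$ by \eqref{eq:rep}, and
\eqref{eq:sub} would say that $0$ minimizes $\phi$.
\end{proof}

\subsection{The Limit Of The Covariance Operators}

\begin{lemma}\label{lem:cov}
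Under Assumption~\ref{as:graph}, $C_{\tau,\eps}\to P$ as
$(\tau,\eps/\tau^2)\to(0,0)$.
\end{lemma}

\begin{proof}
The symmetric matrix $R_\eps=(I+\tau^{-2}L_\eps)^{-1}$ has spectrum in $[0,1]$, and
$C_{\tau,\eps}=R_\eps^\alpha$. The Laplacian is a smooth function of the weights where
the degrees are positive, so $\|L_\eps-L_0\|=\mathcal O(\eps)$. Hence
\[
  \|R_\eps-R_0\|=\tau^{-2}\|R_\eps(L_0-L_\eps)R_0\|=\mathcal O(\eps/\tau^2).
\]
Diagonalizing the fixed matrix $L_0$ shows that $R_0\to P$ as $\tau\to0$. Thus
$R_\eps\to P$. On symmetric matrices with spectrum in $[0,1]$ the map
$A\mapsto A^\alpha$ is continuous, because $t^\alpha$ is a uniform limit of
polynomials on $[0,1]$. Therefore $R_\eps^\alpha\to P^\alpha=P$.
\end{proof}

\section{Consistency Of The Probit And One-Hot Methods}\label{sec:consistency}

Subsection~\ref{ssec:exact} shows that the observed labels are correct when the noise
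is small. Subsection~\ref{ssec:single} treats a single label and is not needed for
Theorem~\ref{thm:informal}. The main argument is in subsection~\ref{ssec:multi}.
Assumption~\ref{as:graph} is in force throughout.

\subsection{Exactness Of The Data}\label{ssec:exact}

Let $E_\gamma$ be the event that $y=l$ on $Z'$. Let $\Delta_j\ge0$ be the smallest
coordinate of $B_{l(j)}u_j^\dagger$. For probit this is $|u_j^\dagger|$, and for
one-hot it is the gap between the two largest coordinates of $u_j^\dagger$.

\begin{lemma}\label{lem:exact}
{\rm(a)} If $\Delta_j>0$ for all $j\in Z'$, then for every realization of the $\eta_j$
the event $E_\gamma$ occurs for all sufficiently small $\gamma$.

{\rm(b)} There are $\omega_1,\omega_2>0$, depending only on $\psi$, such that
$\PP(E_\gamma)\ge\prod_{j\in Z'}q(\Delta_j/\gamma)$ for all $\gamma>0$, where
\[
  q(s)=\begin{cases}
    1-\omega_2e^{-\omega_1s} & \text{(probit)},\\[1mm]
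    \displaystyle\int_\R\psi(t)\bigl[1-\omega_2e^{-\omega_1(t+s)}\bigr]_+^{M-1}\,dt
    & \text{(one-hot)}.
  \end{cases}
\]
\end{lemma}

\begin{proof}
(a) As $\gamma\to0$ we have
$B_{l(j)}(u_j^\dagger+\gamma\eta_j)\to B_{l(j)}u_j^\dagger>0$. Apply
\eqref{eq:margin}.

(b) By Pr\'ekopa's theorem $\log(1-\Psi)$ is concave. Since $\psi$ has mean zero, $0$
is interior to its support, so $\psi$ is positive and continuous there. Bounding
$\log(1-\Psi)$ by its tangent at $0$ gives
\[
  \Psi(s)\ge\bigl[1-\omega_2e^{-\omega_1s}\bigr]_+\quad\text{for all } s\in\R,
  \qquad \omega_2=1-\Psi(0)<1,\quad \omega_1=\psi(0)/\omega_2 .
\]
The events $\{y(j)=l(j)\}$ are independent. For probit they have probabilities
$\Psi(\Delta_j/\gamma)$. For one-hot, conditioning on coordinate $l(j)$ of $\eta_j$
shows that they have probabilities at least
$\int\psi(t)\Psi(t+\Delta_j/\gamma)^{M-1}dt$.
\end{proof}

\begin{remark}\label{rem:bound}
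The probit bound is the one in \cite{HHRS}. The one-hot bound in
\cite[Sec.~3.5]{HHRS} has the same factors, but without positive parts and with the
product over $j$ inside a single integral. In that form it cannot hold with constants
depending only on $\psi$. Indeed the bracket is less than $-2$ on a half-line, so for
Gaussian noise, equal gaps, and $|Z'|(M-1)$ large and even, the integral exceeds $1$.
Part (b) is the corrected bound.
\end{remark}

\subsection{Consistency With A Single Observed Label}\label{ssec:single}

With one label no limit is required.

\begin{proposition}\label{prop:single}
Let $Z'=\{1\}$ and $C=C_{\tau,\eps}$, with any $\tau,\gamma>0$. Then $S(u_i^*)=y(1)$
at every node $i$ in the connected component of $1$ in $G_\eps$, and $u_i^*=0$ at all
other nodes.
\end{proposition}

\begin{proof}
Let $c=\|L_\eps\|$ and $T=(cI-L_\eps)/(c+\tau^2)$. Then $\|T\|<1$, all entries of $T$
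are non-negative, and the positive off-diagonal entries are the edges of $G_\eps$. The
matrix $C$ is a positive multiple of
\[
  (I-T)^{-\alpha}=\sum_{n\ge0}\frac{\Gamma(\alpha+n)}{\Gamma(\alpha)\,n!}\,T^n .
\]
So $C_{i1}>0$ on the component of $1$, and $C_{i1}=0$ elsewhere. By
Lemma~\ref{lem:min}, $u_i^*=C_{i1}B_{y(1)}^Ta_1$ with $a_1\ge0$ and $a_1\ne0$. Hence
$B_{y(1)}u_i^*=C_{i1}Qa_1$, and \eqref{eq:Q} and \eqref{eq:margin} finish the proof.
\end{proof}

For small $\eps$ the component of $1$ contains the cluster of $1$. The observed label
is assigned to all of $Z$ if $G_\eps$ is connected, and also if $y(1)=S(0)$. In
\cite{HHRS} the true label of node $1$ is normalized to be $S(0)$. Together with
Lemma~\ref{lem:exact}, the proposition thus gives the single-label results of that
paper, both for $\eps=o(\tau^2)$ and for $\eps=\Theta(\tau^2)$.

\subsection{Consistency With Multiple Observed Labels}\label{ssec:multi}

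Now let $Z'$ be any non-empty set of nodes, and let $Z''\supseteq Z'$ be the union of
the clusters that meet it.

\begin{assumption}\label{as:labels}
The true label $l$ is constant on each cluster contained in $Z''$.
\end{assumption}

\begin{proposition}\label{prop:key}
Suppose that Assumption~\ref{as:labels} holds and that $y=l$ on $Z'$. There is
$\delta>0$ such that, for every symmetric positive definite $C$ with
$\|C-P\|<\delta$ and every loss $\phi$, the minimizer of \eqref{eq:J} satisfies
$B_{l(i)}u_i^*>0$ for all $i\in Z''$.
\end{proposition}

\begin{proof}
Put $z_i=B_{l(i)}u_i^*$ for $i\in Z''$. By Lemma~\ref{lem:min}, for $i\in Z''$ and
$j,k\in Z'$,
\begin{equation}\label{eq:system}
  z_i=\sum_{h\in Z'}C_{ih}B_{l(i)}B_{l(h)}^Ta_h,\qquad a_j\ge0,\qquad
  \langle a_j-a_k,\,z_j-z_k\rangle\le0 .
\end{equation}
This system does not involve $\phi$. Multiplying all the $a_j$ and $z_i$ by one
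positive number preserves both the system and the signs of the $z_i$. As the $a_j$ are
not all zero, we may normalize so that $\max_j\|a_j\|=1$.

Suppose that no $\delta$ works. Then there is a sequence of normalized solutions of
\eqref{eq:system} with $C\to P$, in each of which some $z_i$ has a non-positive
coordinate. Along a subsequence this node and coordinate are fixed and the $a_j$
converge. The $z_i$ then converge too, by the first relation in \eqref{eq:system}. The
limit is a normalized solution with $C=P$ in which some $z_i$ has a non-positive
coordinate.

For this solution \eqref{eq:P} and Assumption~\ref{as:labels} reduce the first
relation to
\[
  z_i=\sum_{h\in Z',\ h\sim i}P_{ih}\,Qa_h ,\qquad i\in Z'',
\]
where each $P_{ih}$ is positive. By \eqref{eq:Q}, every cluster in $Z''$ is of one of
two kinds. Either some $a_h$ in it is non-zero, and $z>0$ throughout the cluster, or
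all the $a_h$ in it vanish, and $z=0$ throughout the cluster. The first kind occurs
because of the normalization, and the second because of the non-positive coordinate.
Every cluster in $Z''$ meets $Z'$, so there are $j,k\in Z'$ with $a_j\ne0$, $z_j>0$
and $a_k=z_k=0$. But then
\[
  \langle a_j-a_k,\,z_j-z_k\rangle=\langle a_j,z_j\rangle>0,
\]
which contradicts \eqref{eq:system}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:graph} and \ref{as:labels} hold, and let $u^*$ solve
Problem~\ref{prob} with $C=C_{\tau,\eps}$, for either method. There are
$\tau_0,\beta_0>0$, independent of $\gamma$ and $\psi$, with the following property.
If $0<\tau<\tau_0$, $0\le\eps\le\beta_0\tau^2$ and $\gamma>0$, then on the event
$E_\gamma$ we have $S(u_i^*)=l(i)$ for all $i\in Z''$. In particular, with $q$ as in
Lemma~\ref{lem:exact},
\[
  \PP\bigl(S(u_i^*)=S(u_i^\dagger)\ \text{for all } i\in Z''\bigr)
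  \ \ge\ \PP(E_\gamma)\ \ge\ \prod_{j\in Z'}q(\Delta_j/\gamma).
\]
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition~\ref{prop:key}. By Lemma~\ref{lem:cov} we can choose
$\tau_0$ and $\beta_0$ so that $\eps\le\eps_0$ and $\|C_{\tau,\eps}-P\|<\delta$
throughout the stated range. By Lemma~\ref{lem:loss} the proposition applies on
$E_\gamma$, whatever $\gamma$ and $\psi$ are. Now use \eqref{eq:margin} and
Lemma~\ref{lem:exact}(b).
\end{proof}

\begin{corollary}\label{cor:main}
Suppose in addition that $\Delta_j>0$ for all $j\in Z'$. Along any sequence
$\eps,\tau,\gamma\to0$ with $\eps=o(\tau^2)$, almost surely
$S(u_i^*)=S(u_i^\dagger)$ for all $i\in Z''$ from some term onwards.
\end{corollary}

\begin{proof}
The sequence eventually satisfies $\tau<\tau_0$ and $\eps\le\beta_0\tau^2$, and by
Lemma~\ref{lem:exact}(a) the event $E_\gamma$ occurs from some term onwards.
\end{proof}

When every cluster meets $Z'$ we have $Z''=Z$, and this is
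Theorem~\ref{thm:informal}. The condition $\Delta_j>0$ is also assumed in \cite{HHRS},
where for one-hot all coordinates of $u_j^\dagger$ are required to be distinct.

\begin{remark}[The role of monotonicity]
The expansion \eqref{eq:rep}, the signs of the $a_j$ and the closeness of $C$ to $P$
are not enough without \eqref{eq:mono}. Consider probit on a connected graph $G_\eps$,
with labels $+1$ and $-1$ at nodes $1$ and $2$ in different clusters. Give these nodes
the \emph{different} losses $\log(1+e^{-z})$ and $\log(1+e^{-z/\gamma})$. Then
\eqref{eq:rep} still holds, with $a_1=1/(1+e^{u_1^*})$ and $0<a_2<1/\gamma$. Since
$u_1^*\le C_{11}\le1$ and $C_{22}\le1$, we get $u_2^*\ge C_{21}/(1+e)-1/\gamma$. As
$C_{21}>0$, node $2$ is misclassified for large $\gamma$, however close $C$ is to $P$.
\end{remark}

\section{Conclusions}\label{sec:conc}

Consistency of the probit and one-hot methods follows from two facts. The covariance
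tends to a matrix that is positive within clusters and zero between them, and every
labelled node carries the same convex, non-increasing loss of its margins. The proof
gives slightly more than the original theorem: a small constant ratio $\eps/\tau^2$
suffices, and one threshold serves for all noise densities allowed here. It does not
give the eigenvalue and eigenvector rates of \cite{HHRS}, which are not needed for
consistency. Nor does it identify the largest admissible ratio $\eps/\tau^2$, beyond
which the experiments in that paper show the majority label taking over.

\end{document}
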